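# On the Euclidean Error of Krylov Methods with a Constraint Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Euclidean error of Krylov methods for a KKT system with a constraint preconditioner, assuming exact arithmetic, a feasible starting point and a positive definite reduced Hessian. Let the preconditioned reduced matrix have order $N$ and 2-norm condition number at most $k>1$. For the preconditioned conjugate gradient (PCG) method, the best dimension-independent bound on the relative error after $j$ steps is $(1+k)^j$. For the best iterate in the Krylov space, the worst-case number of steps needed to reduce the error by a fixed factor is $(\theta(k)+o(1))N$ as $N\to\infty$. We determine $\theta(k)$ for every $k>1$. It has order $\exp(-\pi^2/\log k)/\log k$ as $k\to1$, and equals $1-4/k+O(k^{-2}\log k)$ as $k\to\infty$. The same threshold holds for GMRES on real matrices with positive eigenvalues. For real eigenvalues of either sign, it becomes $\theta(k^2)$.

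**Keywords:** Constraint Preconditioners, Conjugate Gradient Method, GMRES, Stagnation, Potential Theory.

## 1 Introduction

Consider a linear system and a preconditioner of the form

$$\begin{pmatrix}H&A^T\\A&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}c\\b\end{pmatrix},\qquad P=\begin{pmatrix}G&A^T\\A&0\end{pmatrix},\tag{1}$$

where $H$ is symmetric and $G$ is symmetric positive definite. Let the $N$ columns of $Z$ be an orthonormal basis of the null space of $A$, and put

$$H_Z=Z^THZ,\qquad G_Z=Z^TGZ,\qquad T=G_Z^{-1}H_Z .$$

Except in section 3.4, we assume that

(A1) $A$ has full row rank and $H_Z$ is positive definite.

Every positive definite pair $H_Z,G_Z$ occurs: take $A=(0\;\;I)$, $H=\mathrm{diag}(H_Z,I)$ and $G=\mathrm{diag}(G_Z,I)$. Vector and matrix norms are Euclidean, $\kappa(T)=\|T\|\,\|T^{-1}\|$, and arithmetic is exact.

Bonettini, Ruggiero and Tinti [2, Theorem 2.2], extending a result of Lukšan and Vlček [9], prove that PCG for (1), started with $Ax_0=b$, acts as PCG for $H_Z$ with preconditioner $G_Z$. Thus, if $x_*$ is the solution and $x_0-x_*=Ze$, then

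$$x_j-x_*=Zp_j(T)e,\qquad p_j(0)=1.\tag{2}$$

Until termination, $p_j$ has degree $j$ and its zeros lie between the extreme eigenvalues of $T$. If $\kappa(T)\le k$, the classical energy estimate gives

$$\|x_j-x_*\|\le2\sqrt{\kappa(H_Z)}\left(\frac{\sqrt k-1}{\sqrt k+1}\right)^{j}\|x_0-x_*\|.\tag{3}$$

Formula (29) of [2] states (3) with $\sqrt k$ in place of $\sqrt{\kappa(H_Z)}$, where $k$ is the condition number of the preconditioned reduced matrix. Such a bound would be valuable in interior-point methods, where $\kappa(H_Z)$ can be very large. We read $k$ as a ratio of singular values, which gives a weaker assertion than the ratio of eigenvalues. Even this assertion is false, and we ask the following question.

*What does a bound on $\kappa(T)$ guarantee in the Euclidean norm, beyond termination in $N$ steps?*

For PCG, the error can grow by a factor arbitrarily close to $1+k$ at each step, for arbitrarily many steps, if the dimension is large enough. We therefore also consider the best possible iterate, whose relative error is

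$$\psi_j(T,e)=\min\{\|p(T)e\|/\|e\|:\ \deg p\le j,\ p(0)=1\},\qquad e\neq0.$$

This is also the relative residual of GMRES for the matrix $T$ and the initial residual $e$. Our main result identifies a threshold $\theta(k)\in(0,1)$. If $t<\theta(k)$ and $N$ is large, there can be no progress at all for $\lfloor tN\rfloor$ steps. If $t>\theta(k)$, then $\psi_{\lceil tN\rceil}$ is always exponentially small in $N$.

The closest earlier results treat eigenvalues and singular values separately. Greenbaum, Pták and Strakoš [8] show that every nonincreasing GMRES curve is compatible with every nonzero spectrum, but they do not control the condition number. A cyclic permutation has condition number one and stagnates for $N-1$ steps [11], but its eigenvalues surround the origin. Orthogonal matrices are also the hard instances in the recent lower bound of [4] for transpose-free algorithms. In [10], convergence curves are prescribed in two norms at once, again without a bound on the condition number of the system matrix. The spectral sets of [3] give no decay when they surround the origin; see [5]. We are not aware of an earlier determination of the stagnation length under both a positive spectrum and a bounded condition number.

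Our tools are classical: weighted shifts [13], Walsh's methods for rational approximation [14], and potential theory [7, 12]. Potential theory is used with $j$ proportional to $N$ in [1], for symmetric matrices; see also [6].

Section 2 treats PCG. Section 3 establishes the threshold, and section 4 estimates its size.

## 2 The error of the preconditioned conjugate gradient method

### 2.1 Matrices built from rational functions

Our examples come from a bilateral weighted shift, restricted to a finite-dimensional invariant subspace.

Let $0<r_1<r_2$ and $d(w)=\prod_{l=1}^N(w-\lambda_l)$, where the $\lambda_l$ are real and $r_1<|\lambda_l|<r_2$. Let $\mathcal R$ be the space of functions $q/d$, where $q$ is a real polynomial of degree less than $N$. Define $\|f\|^2$ as the sum of the mean values of $|f|^2$ on the circles $|w|=r_1$ and $|w|=r_2$, and put

$$(Sf)(w)=wf(w)-\lim_{z\to\infty}zf(z).$$

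**Lemma 2.1** *The operator $S$ on $\mathcal R$ has characteristic polynomial $d$, and its singular values lie in $[r_1,r_2]$. If $f(w)=O(w^{-j-1})$ at infinity, then $p(S)f=pf$ whenever $\deg p\le j$.*

**Proof.** On numerators, $S$ is multiplication by $w$ modulo $d$. This gives the first and last assertions. Write $f=\sum_{l\ge0}f_lw^l$ for $|w|\le r_1$ and $f=\sum_{l<0}f_lw^l$ for $|w|\ge r_2$. Then

$$\|f\|^2=\sum_{l\ge0}f_l^2r_1^{2l}+\sum_{l<0}f_l^2r_2^{2l}.$$

The $l$-th coefficient of $Sf$ is $f_{l-1}$, with a change of sign when $l=0$. Hence

$$\|Sf\|^2=r_1^2\sum_{l\ge0}f_l^2r_1^{2l}+r_2^2\sum_{l<0}f_l^2r_2^{2l}.\qquad\square$$

### 2.2 The worst-case growth

The next theorem gives the best bound for PCG that involves only $k$ and $j$. It is sharp even when $G$ is the diagonal of $H$.

**Theorem 2.1** *Let $k>1$. If (A1) holds, $Ax_0=b$ and $\kappa(T)\le k$, then*

$$\|x_j-x_*\|\le(1+k)^j\|x_0-x_*\|.$$

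*Conversely, let $J\ge1$ and $0<\varepsilon<1$. There are a system (1), of dimension depending on $k,J,\varepsilon$, and a feasible $x_0\ne x_*$, such that $H$ is positive definite, $G$ is its diagonal, $\kappa(T)\le k$, and*

$$\|x_j-x_*\|\ge\big((1+k)^j-\varepsilon\big)\|x_0-x_*\|,\qquad 1\le j\le J.$$

**Proof.** Every zero $\zeta$ of $p_j$ satisfies $\zeta\ge1/\|T^{-1}\|$. Thus $\|I-T/\zeta\|\le1+k$, and (2) gives the upper bound.

For the converse, take $r_1=1<\lambda<r_2<k$ and $\phi(w)=w^{-J-1}(1-r_2/w)^L$. As $L\to\infty$, the normalized weight $|\phi|^2$ on $|w|=r_2$ concentrates at $-r_2$.

By Runge's theorem, polynomials in $1/(w-\lambda)$ approximate uniformly the function equal to $0$ on $|w|\le1$ and to $(w-\lambda)^{J+1}\phi(w)$ on $|w|\ge r_2$. By symmetry, their coefficients can be taken real. Divide such an approximant by $(w-\lambda)^{J+1}$. The result $f$ belongs to $\mathcal R$, with $d=(w-\lambda)^N$ for some $N$, and $f=O(w^{-J-1})$.

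The operator $U=S/\lambda-I$ is nilpotent, and $U^jf=(w/\lambda-1)^jf$ for $j\le J$. Choose first $\lambda$ close to $1$ and $r_2$ close to $k$, then $L$ large, and then the approximant. We obtain

$$\|U^jf\|>\big((1+k)^j-\varepsilon\big)\|f\|,\qquad1\le j\le J.\tag{4}$$

Take an orthonormal basis in which $U$ is strictly upper triangular, and let $e$ represent $f$. Put

$$G_Z=\mathrm{diag}(\delta^{N-1},\dots,\delta,1),\qquad H_Z=G_Z+G_ZU+U^TG_Z.$$

Then $G_Z$ is the diagonal of $H_Z$, and

$$T=I+U+G_Z^{-1}U^TG_Z\to I+U\qquad(\delta\downarrow0).$$

The eigenvalues of $T$ are real and tend to $1$, so $H_Z$ is positive definite for small $\delta$. Moreover $\kappa(T)\to\kappa(S)\le r_2<k$.

Since $U$ is nilpotent and $U^Je\ne0$, the vectors $e,Ue,\dots,U^Je$ are independent. For small $\delta$, so are $e,Te,\dots,T^Je$, and PCG performs at least $J$ steps. The zeros of $p_j$ tend to $1$, so $p_j(T)e\to(-U)^je$. Now (4) completes the proof. $\square$

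**Remark.** For $k>2$, growth can continue through step $N-1$. Take $T=\mathrm{diag}(\lambda_1,\dots,\lambda_{N-1},k)$ with distinct $\lambda_l\in[1,1+\eta]$, $G_Z=\mathrm{diag}(1,\dots,1,\delta)$ and $e=(\eta,\dots,\eta,1)^T$. As $\delta\to0$, the polynomials $p_j$, $j<N$, tend to those generated by the first $N-1$ coordinates. Letting then $\eta\to0$, the relative error tends to $(k-1)^j$. The convergence result below therefore does not extend to PCG itself.

## 3 The best iterate in the Krylov space

For $k>1$ and $0<\gamma<\pi$, define

$$\Gamma=\{w:|w|=k,\ |\arg w|\le\gamma\},\qquad\Omega=\big(\{|w|>1\}\cup\{\infty\}\big)\setminus\Gamma.$$

Let $g(w,z)$ be the Green function of $\Omega$, with singularity $-\log|w-z|$, or $\log|w|$ if $z=\infty$. Let

$$Q(z)=\partial_r\,g(-r,z)\big|_{r=1}$$

be the Poisson kernel at $-1$. The threshold is

$$\theta(k)=\inf_{0<\gamma<\pi}K(k,\gamma),\qquad K(k,\gamma)=\max_{1\le\lambda\le k}\frac{Q(\lambda)}{Q(\infty)}.\tag{5}$$

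**Theorem 3.1** *Let $k>1$.*

*(a) If $t>\theta(k)$, there are $C,\beta>0$, depending only on $k$ and $t$, such that*

$$\psi_j(T,e)\le C\exp\big(-\beta(j-tN)\big),\qquad j\ge tN,\tag{6}$$

*for every real $N\times N$ matrix $T$ with positive eigenvalues and $\kappa(T)\le k$, and every $e\ne0$.*

*(b) If $0<t<\theta(k)$, there is $C=C(k,t)$ with the following property. For all large $N$, there are a positive definite $H_Z$ and a positive diagonal $G_Z$, of order $N$, and a vector $e$, such that*

$$\kappa(T)\le k,\qquad\kappa(H_Z)\le C^N,\qquad\psi_j(T,e)=1\quad\text{for all }j\le tN.$$

For each fixed $\varepsilon\in(0,1)$, the worst-case number of steps needed to reach $\psi_j\le\varepsilon$ is therefore $(\theta(k)+o(1))N$. By (3), examples as in (b) must have $\kappa(H_Z)$ exponentially large in $N$. Conversely, (b) shows that a delay of order $\log\kappa(H_Z)$, as in (3), is unavoidable for every fixed $k>1$.

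We first collect some facts about $\Omega$. Without the arc, the Green function and the Poisson kernel are

$$g_0(w,z)=\log\left|\frac{1-w\bar z}{w-z}\right|,\qquad Q_0(z)=\frac{|z|^2-1}{|z+1|^2}.$$

Let $E[f]$ be the harmonic function in $\Omega$ with boundary values $f$ on $\Gamma$ and $0$ on the unit circle, and put $\omega=E[1]$. Then

$$g(w,\cdot)=g_0(w,\cdot)-E[g_0(w,\cdot)],\qquad Q=Q_0-E[Q_0].\tag{7}$$

We have $0<Q<Q_0$ in $\Omega$, and $Q=0$ on $\partial\Omega\setminus\{-1\}$. Since $Q(\infty)$ is the mean of $Q$ on $|w|=k$,

$$Q(\infty)\le\Big(1-\frac\gamma\pi\Big)\frac{k+1}{k-1}.\tag{8}$$

The maximum principle gives $\omega\le g_0(\cdot,k)/\min_\Gamma g_0(\cdot,k)$. Thus, for fixed $z\ne k$ outside the closed unit disc,

$$\omega(z)\to0,\qquad Q(z)\to Q_0(z)\qquad(\gamma\to0).\tag{9}$$

Finally, Beurling's estimate [7] makes the functions $E[Q_0]$ equicontinuous as $(k,\gamma)$ ranges over a compact set. By uniqueness for the Dirichlet problem, they depend continuously on $(k,\gamma)$ in the uniform norm. In particular, $K$ is continuous.

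### 3.1 Convergence beyond the threshold

**Lemma 3.1** *Let $I\subset(1,k)$ be a compact interval and let $t>K(k,\gamma)$. There is $\beta>0$ with the following property. Suppose that a rational function $s$ has at most $N$ poles, counted with multiplicity, all in $I$. Suppose also that $|s|\le1$ on $\{|w|\le1\}\cup\Gamma$, and that $s=O(w^{-j})$ at infinity, where $j\ge tN$. Then*

$$|s(0)|\le\exp\big(-\beta(j-tN)\big).$$

**Proof.** If $\lambda_l$ are the poles, the maximum principle gives

$$\log|s(w)|\le\sum_lg(w,\lambda_l)-j\,g(w,\infty),\qquad w\in\Omega.$$

By reflection in the unit circle, $g(w,\lambda)/g(w,\infty)\to Q(\lambda)/Q(\infty)$ as $w\to-1$, uniformly for $\lambda\in I$. Hence there is a small disc $V$ centred at $-1$, with closure disjoint from $I\cup\Gamma$ and independent of $s$, such that

$$\log|s(w)|\le-(j-tN)\,g(w,\infty),\qquad w\in\overline V\cap\Omega.$$

Extend $g(\cdot,\infty)$ by zero. The inequality then holds on the whole boundary of $W=V\cup\{|w|<1\}$, and $\log|s|$ is subharmonic in $W$. Integrate against the harmonic measure of $W$ at $0$. The integral of $g(\cdot,\infty)$ is positive, and we take it as $\beta$. $\square$

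**Proof of Theorem 3.1(a).** By continuity, choose $\gamma$ and $\rho>1$ with $K(\rho^2k,\gamma)<t$. Scaling does not change $\psi_j$. We may thus assume that $\|e\|=1$ and that the singular values of $T$, hence also its eigenvalues, lie in $I=[\rho,\rho k]$.

Suppose $\psi_j>0$, and let $v$ be the unit vector along the minimizing $p(T)e$. Then $v$ is orthogonal to $Te,\dots,T^je$, and $v^Te=\psi_j$. Define

$$s(w)=v^T(I-wT^{-1})^{-1}e.\tag{10}$$

Its expansions at zero and at infinity are

$$\sum_{l\ge0}(v^TT^{-l}e)\,w^l\qquad\text{and}\qquad-\sum_{l>j}(v^TT^le)\,w^{-l}.$$

Thus $|s|\le C=\rho/(\rho-1)$ for $|w|\le1$ and for $|w|\ge\rho^2k$. Since $s(0)=\psi_j$, Lemma 3.1, applied to $s/C$ with $\rho^2k$ in place of $k$, gives (6). $\square$

### 3.2 Potentials and stagnation

Let $1<\lambda<k$ and $t>0$. We call a continuous function $u$ on $\mathbb C\setminus\{\lambda\}$ an *admissible potential of slope $t$* if

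- (P1) $u(w)+\log|w-\lambda|$ extends subharmonically to $\mathbb C$ and is harmonic off the circles $|w|=1$ and $|w|=k$;
- (P2) $u=0$ for $|w|\le1$, and $u\le0$ for $|w|=k$;
- (P3) $u(w)=-t\log|w|+O(1)$ at infinity.

By the Riesz representation, (P1) and (P3) imply

$$u(w)=\int\log|w-z|\,d\nu(z)-\log|w-\lambda|+\text{const},\tag{11}$$

where $\nu\ge0$ is carried by the two circles and has mass $1-t$. In particular, they imply $t\le1$.

We denote by $g_\pi(\cdot,\lambda)$ the Green function of the annulus $1<|w|<k$, extended by zero. It satisfies (P1)–(P3) with $t=0$.

**Lemma 3.2** *Suppose that an admissible potential of slope $t_0$ exists, and let $0<t<t_0$. There are numbers $1<r_1<\lambda<\lambda+\eta<r_2<k$ and real rational functions $s_N$ such that:*

1. *the poles of $s_N$ are simple and lie among $\lambda_l=\lambda+l\eta/N$, $1\le l\le N$;*
2. *$s_N=O(w^{-\lceil tN\rceil-1})$ at infinity;*
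3. *$s_N\to1$ uniformly on $|w|\le r_1$, and $s_N\to0$ uniformly on $|w|\ge r_2$.*

**Proof.** By (P1) and (P2), the exterior radial derivative of the given potential $u$ is nonnegative on the unit circle. Replace $u$ by

$$(t/t_0)\,u+(1-t/t_0)\,g_\pi(\cdot,\lambda).$$

The slope is now $t$, and that derivative is strictly positive. Hence $u>0$ on some circle $|z|=r$, with $1<r<\lambda$. By (P2) and continuity, there are $r_1\in(1,r)$, $r_2\in(\lambda,k)$ and $\delta>0$ such that

$$u(w)-u(z)\le-3\delta\qquad\text{for }|z|=r,\ |w|\in\{r_1,r_2\}.$$

Choose monic polynomials $q_N$ of degree $N-\lceil tN\rceil$, with zeros on $|w|=1$ and $|w|=k$, whose zero counting measures, divided by $N$, converge weakly to $\nu$. Put $R_N=q_N/d$, where $d=\prod_l(w-\lambda_l)$.

Fix $\eta$ small. By (11), for large $N$ the function $N^{-1}\log|R_N|$ is within $\delta$ of $u$ plus a constant on the circles of radii $r_1,r,r_2$. Therefore

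$$|R_N(w)/R_N(z)|\le\exp(-\delta N)\qquad\text{for }|z|=r,\ |w|\in\{r_1,r_2\}.\tag{12}$$

Let $F_N$ be the sum of the principal parts of $1/R_N$ at its poles on the unit circle, and put $s_N=R_NF_N$. Since $q_NF_N$ is a polynomial of degree less than $\deg q_N$, properties 1 and 2 hold. Cauchy's formula gives

$$\frac1{2\pi i}\oint_{|z|=r}\frac{R_N(w)}{R_N(z)}\frac{dz}{w-z}=\begin{cases}s_N(w)-1,&|w|=r_1,\\ s_N(w),&|w|=r_2.\end{cases}$$

Property 3 follows from (12) and the maximum principle. To make $s_N$ real, average it with $\overline{s_N(\bar w)}$. $\square$

The next lemma turns these functions into systems with exact stagnation.

**Lemma 3.3** *If an admissible potential of slope $t_0$ exists, the conclusion of Theorem 3.1(b) holds for $0<t<t_0$.*

**Proof.** Use the space $\mathcal R$ of section 2.1 with the data of Lemma 3.2, and put $s=s_N/s_N(0)$. Let $\chi$ equal $1$ on $|w|=r_1$ and $0$ on $|w|=r_2$. Then $\|s-\chi\|\to0$, and every $f\in\mathcal R$ satisfies

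$$\|f\|^2=f(0)^2+\|f-f(0)\chi\|^2.$$

Define a second inner product by

$$\|f\|_*^2=f(0)^2+\|f-f(0)s\|^2.$$

We have $\big|\|f\|_*-\|f\|\big|\le\|s-\chi\|\,\|f\|$. Let $T$ and $e$ represent $S$ and $s$ in a basis that is orthonormal for the second inner product. Since $1<r_1<r_2<k$, the singular values of $T$ lie in $[1,k]$ for large $N$. If $p(0)=1$ and $\deg p\le tN$, then

$$\|p(T)e\|=\|ps\|_*\ge|p(0)s(0)|=1=\|e\|.$$

This is the required stagnation.

It remains to factor $T$. Its spectral projectors are

$$\Pi_l=\prod_{m\ne l}\frac{T-\lambda_mI}{\lambda_l-\lambda_m}.$$

Since $(l-1)!\,(N-l)!\ge(N-1)!/2^{N-1}\ge(N/6)^{N-1}$, we have $\|\Pi_l\|\le(12k/\eta)^{N-1}$. Put

$$G_Z=\sum_l\Pi_l^T\Pi_l,\qquad H_Z=\sum_l\lambda_l\Pi_l^T\Pi_l=G_ZT.$$

From $\sum_l\Pi_l=I$ we obtain $H_Z\succeq G_Z\succeq I/N$. Hence $\kappa(H_Z)\le kN^2(12k/\eta)^{2N}$. An orthogonal change of basis makes $G_Z$ diagonal. $\square$

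### 3.3 The extremal potential

We now show that this construction reaches the threshold (5).

**Lemma 3.4** *For every $k>1$, there are $\gamma\in(0,\pi)$ and an admissible potential of slope $K(k,\gamma)$.*

**Proof.** We construct a candidate for each $\gamma$ and then select $\gamma$.

*The pole.* The differential $(\partial Q/\partial w)\,dw$ extends by reflection to the Schottky double of $\Omega$, which is a torus. Its only pole is a double pole at $-1$, so it has two zeros, counted with multiplicity. The zeros are symmetric under the reflection, and hence at most one lies in $\Omega$.

Since $Q(\bar w)=Q(w)$ and $Q(1)=Q(k)=0$, every maximizer of $Q$ on $[1,k]$ is such a zero. The maximizer $\lambda=\lambda_\gamma$ is therefore unique, and consequently continuous in $\gamma$.

*The candidate.* The domain $D=\Omega\cap\{\mathrm{Im}\,w>0\}$ is simply connected. Let $h$ map it conformally onto the upper half-plane, with $h(-1)=0$ and $h(\lambda)=\infty$. By reflection, $h$ is meromorphic in $\Omega$. Its only pole is at $\lambda$; this pole is simple and has negative residue. Scale $h$ so that the residue is $-\lambda$.

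The boundary values of $h$ are real. They increase from $-\infty$ to $+\infty$ along the following route:

- from $\lambda$ to $k$;
- up the inner side of the arc and down its outer side;
- along the real axis, through $\infty$, to $-1$;
- over the unit semicircle to $1$, and back to $\lambda$.

It follows that

$$t_\gamma:=-h(\infty)>0,\qquad h\ge0\ \text{ on }|w|=1,\qquad h_{\rm outer}\ge h_{\rm inner}\ \text{ on }\Gamma.\tag{13}$$

The number $t_\gamma$ is continuous in $\gamma$. Indeed, by Carathéodory's kernel theorem, Riemann maps of $D$ normalized at an interior point vary continuously. By reflection they also do so near $-1$, $\lambda_\gamma$ and $\infty$, which lie away from $\Gamma$.

Define

$$u(w)=\mathrm{Re}\int_{-1}^wh(z)\,\frac{dz}z .$$

The residues of $h\,dz/z$ are real, and its real part vanishes along the unit circle and along both sides of $\Gamma$. Also, $h$ is bounded near $\partial\Omega$. Thus $u$ is single-valued, vanishes on the unit circle, and extends continuously to $\Gamma$ with a constant value $a$. Put $u=0$ in the unit disc. In polar coordinates $(r,\varphi)$,

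$$r\,\partial_ru=\mathrm{Re}\,h,\qquad\partial_\varphi u=-\mathrm{Im}\,h.$$

By (13), the jumps of $\partial_ru$ across the unit circle and $\Gamma$ are nonnegative. There is no point mass at the ends of $\Gamma$, since the gradient is bounded there. So (P1) and (P3) hold with slope $t_\gamma$, and $t_\gamma\le1$.

Since $\partial_\varphi u<0$ in $D$ and $u(\bar w)=u(w)$, we have

$$u\le a\qquad\text{on }|w|=k.\tag{14}$$

Comparing singularities and boundary values gives

$$u=g(\cdot,\lambda_\gamma)-t_\gamma\,g(\cdot,\infty)+a\,\omega\qquad\text{in }\Omega.\tag{15}$$

Take the radial derivative at $-1$, where $h=0$:

$$a\,\partial_r\omega(-1)=Q(\infty)\big(t_\gamma-K(k,\gamma)\big).\tag{16}$$

Here $\partial_r\omega(-1)>0$. If $t_\gamma=K(k,\gamma)$, then $a=0$, and (14) shows that $u$ is admissible. It is therefore enough to show that the continuous function $t_\gamma-K(k,\gamma)$ changes sign.

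*Long arcs.* As $\gamma\to\pi$, (8) gives $Q(\infty)\to0$. On the other hand, $g\ge g_\pi$ bounds $Q(\sqrt k)$ away from zero. Thus $K\to\infty$, whereas $t_\gamma\le1$.

*Short arcs.* The minimum of $Q_0$ on $\Gamma$ is $Q_0(k)$. Hence

$$Q(\lambda_\gamma)\le Q_0(\lambda_\gamma)-Q_0(k)\,\omega(\lambda_\gamma).$$

By (9), $\liminf_{\gamma\to0}Q(\lambda_\gamma)\ge Q_0(k)$. Since $Q_0$ is strictly increasing on $[1,k]$, it follows that $\lambda_\gamma\to k$ and $\omega(\lambda_\gamma)\to0$.

Fix $w\ne k$ with $|w|=k$, so close to $k$ that $g_0(w,k)>\log k$. By (7), $g(w,\lambda_\gamma)\to g_0(w,k)$. Since $t_\gamma\,g(w,\infty)\le\log k$, relations (14) and (15) give

$$a\big(1-\omega(w)\big)\ge g(w,\lambda_\gamma)-\log k>0$$

for small $\gamma$. By (16), $t_\gamma>K(k,\gamma)$ for such $\gamma$. $\square$

**Proof of Theorem 3.1(b).** The slope in Lemma 3.4 is at least $\theta(k)$. Apply Lemma 3.3. $\square$

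Lemma 3.3 and part (a) also show that no admissible slope exceeds $\theta(k)$. Thus the infimum in (5) is attained, and

$$\theta(k)=\max\{t:\ \text{there is an admissible potential of slope }t\}.\tag{17}$$

### 3.4 Indefinite reduced Hessians

In a nonconvex problem, $H_Z$ may be nonsingular and indefinite. The eigenvalues of $T$ are then real, with both signs.

**Theorem 3.2** *Let $k>1$. If $t>\theta(k^2)$, an estimate of the form (6) holds for every real $N\times N$ matrix $T$ with real eigenvalues and $\kappa(T)\le k$. If $0<t<\theta(k^2)$ and $N$ is large, there are a symmetric nonsingular $H_Z$, a positive diagonal $G_Z$ and a vector $e$ such that $\kappa(T)\le k$ and $\psi_j(T,e)=1$ for $j\le tN$.*

**Proof.** For the upper bound, choose $\gamma$ and $\rho>1$ with $K(\rho^4k^2,\gamma)<t$. Scale $T$ as before, define $s$ by (10), and write $s(w)s(-w)=\tilde s(w^2)$. The rational function $\tilde s$ has at most $N$ poles, all in $[\rho^2,\rho^2k^2]$. It is $O(z^{-j-1})$ at infinity, and it is bounded by $\rho^2/(\rho-1)^2$ for $|z|\le1$ and $|z|\ge\rho^4k^2$. Since $\tilde s(0)=\psi_j^2$, Lemma 3.1 gives the estimate.

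For the lower bound, apply Lemmas 3.4 and 3.2 with $k^2$ in place of $k$. The function $s_{\lfloor N/2\rfloor}(w^2)$ has simple poles among the points $\pm\sqrt{\lambda_l}$, and it vanishes at infinity to order at least $tN+1$. Take these points as the zeros of $d$, adding one further distinct point of $(\sqrt{r_1},\sqrt{r_2})$ if $N$ is odd. The construction of $T,e,G_Z,H_Z$ in Lemma 3.3 now applies with radii $\sqrt{r_1}$ and $\sqrt{r_2}$. $\square$

## 4 The size of the threshold

Each arc in (5) gives an upper bound for $\theta(k)$, and each potential in (17) gives a lower bound. Simple choices determine its behaviour at both ends of the range.

**Theorem 4.1** *Put $\ell=\log k$. For every $k>1$,*

$$\frac{\pi}{\ell\cosh(\pi^2/\ell)}\le\theta(k)\le\frac{k-1}{k+1}.\tag{18}$$

*For $1<k\le2$, $\theta(k)$ lies between two positive absolute multiples of $\ell^{-1}\exp(-\pi^2/\ell)$. As $k\to\infty$,*

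$$\theta(k)=1-\frac4k+O\Big(\frac{\ell}{k^2}\Big).\tag{19}$$

**Proof.** We have $K\le Q_0(k)/Q(\infty)$. Letting $\gamma\to0$ and using (9) gives the upper bound in (18).

For the lower bound, sum the translates of the Green function of a strip in the variable $\log w$. On $|w|=k$ this gives

$$-r\,\partial_rg_\pi(w,\sqrt k)=\frac\pi\ell\sum_{m\in\mathbb Z}\frac1{\cosh\big(\pi(\arg w+2\pi m)/\ell\big)}\ge t:=\frac\pi{\ell\cosh(\pi^2/\ell)}.$$

Hence the function equal to $g_\pi(w,\sqrt k)$ for $|w|\le k$ and to $-t\log(|w|/k)$ for $|w|\ge k$ is admissible.

*Small $k$.* Take $\gamma=\pi-\ell$ and write $\log w=x+iy$. On the rectangle $0<x<\ell$, $|y|<\gamma$, the function $Q$ vanishes on the long sides. On the short sides, $Q\le Q_0=O(1/\ell)$. By separation of variables, the harmonic measure of the short sides at $y=0$ is $O(\exp(-\pi\gamma/\ell))$. Thus

$$\max_{[1,k]}Q=O\big(\ell^{-1}\exp(-\pi^2/\ell)\big).$$

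The domain $\Omega$ also contains the sector represented by the half-strip $x>0$, $|y-\pi|<\ell$. So $Q$ dominates the Poisson kernel of this half-strip at $i\pi$. By scaling, that kernel is at least a positive absolute multiple of $1/\ell$ for $x=\ell$, $|y-\pi|\le\ell/2$. Averaging over $|w|=k$ bounds $Q(\infty)$ below by a positive absolute constant. Together with (18), this proves the assertion for $k\le2$.

*Large $k$, lower bound.* For $1<\lambda<k$, put $t=(\lambda-1)/(\lambda+1)$ and

$$u(w)=g_0(w,\lambda)-t\log|w|\qquad(|w|\ge1),$$

extended by zero. Its radial derivative on the unit circle is $(\lambda^2-1)/|w-\lambda|^2-t\ge0$. Its maximum on $|w|=k$ is at $w=k$. Consequently,

$$\frac{k\lambda-1}{k-\lambda}\le k^{(\lambda-1)/(\lambda+1)}\quad\Longrightarrow\quad\theta(k)\ge\frac{\lambda-1}{\lambda+1}.\tag{20}$$

Take $\lambda=k/2-2\ell$. The two sides of the condition are then $k-8\ell+o(1)$ and $k-4\ell+o(1)$. This gives the lower bound in (19).

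*Large $k$, upper bound.* By (8), (9) and continuity, we can choose $\gamma$ with $Q(\infty)=1-2\ell/k$. Then (8) gives $\gamma=O(\ell/k)$. Since $Q\ge0$ vanishes on $\Gamma$, it is subharmonic outside the unit disc. By (7),

$$Q=Q_0-\int_\Gamma g_0(\cdot,z)\,d\sigma(z)$$

for some $\sigma\ge0$. Evaluation at infinity shows that $\sigma$ has mass $2/k$.

Let $\lambda=\xi k\in[1,k]$. For $z\in\Gamma$ we have $|1-\lambda\bar z|\ge k\lambda-1$ and $|\lambda-z|\le k-\lambda+k\gamma$. Therefore

$$k\big(Q(\infty)-Q(\lambda)\big)\ge\frac2{\xi+1/k}+2\log\frac{\xi-k^{-2}}{1-\xi+\gamma}.$$

If $\xi\le1/20$ and $k$ is large, the right side is at least $1/\xi+2\log(\xi/4)>4$. If $\xi\ge1/20$, the inequality $\log x\ge1-1/x$ bounds it below by

$$\frac2\xi+2-\frac{2(1-\xi)}\xi-O(\ell/k)=4-O(\ell/k).$$

Since $Q(\infty)\le1$, we obtain $K(k,\gamma)\le1-4/k+O(\ell/k^2)$. $\square$

Table 1 lists some bounds obtained from (18) and (20). For example, when $N$ is large, a matrix with positive eigenvalues and condition number at most $100$ can stall GMRES completely for more than $0.94N$ steps.

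Table 1: Bounds for the threshold

| $k$ | $\lambda$ in (20) | Lower bound for $\theta(k)$ | Upper bound for $\theta(k)$ |
|---|---|---|---|
| 20 | 5 | 0.666 | 0.905 |
| 50 | 19 | 0.900 | 0.961 |
| 100 | 39 | 0.950 | 0.981 |
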